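# A Short Regret Proof for Contextual Combinatorial Cascading Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the regret bound of ConComCascade, a UCB algorithm for cascading bandits with linear click probabilities and position discounts. Fix a regularization parameter $\lambda\ge1$ and a confidence level $\delta\in(0,1)$. With probability at least $1-\delta$, the cumulative pseudo-regret is $O(d\log(C_\gamma T)\sqrt{KT})$ for all horizons $T$ with $C_\gamma T\ge2$. Here $d$ is the dimension, $K$ is the maximum list length, and $C_\gamma$ is the sum of the squared discounts. The same holds for $0<\lambda<1$ once the confidence radius is normalized. Beyond the usual confidence ellipsoid, which we also prove, the argument needs one lemma about a single round.

## 1. Introduction

Theorem 3.3 of the manuscript *Contextual Combinatorial Cascading Bandits* (Anonymous) states that ConComCascade has regret
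$$O\Big(\frac{d}{f^*}\log(C_\gamma T)\sqrt{KT}\Big)$$
with probability at least $1-\delta$. The manuscript does not define $f^*$. We take it to be the smallest optimal expected reward of a round, so that $f^*\le1$. We prove the bound without the factor $1/f^*$, for arbitrary feasible lists, nonincreasing discounts and adaptively chosen contexts.

The idea is that *regret shrinks the reciprocal determinant of the design matrix*. Suppose that the confidence ellipsoid used in round $t$ is valid and has radius $\beta_{t-1}$, and let $\Delta_t$ be the regret of that round. Then
$$\mathbb E_{t-1}\Big[\frac{\det V_{t-1}}{\det V_t}\Big]\le 1-\frac{\Delta_t^2}{1+4K\beta_{t-1}^2}.$$
The determinant grows only polynomially in $t$, so the maximal inequality for supermartingales bounds $\sum_t\Delta_t^2$ directly.

## 2. Related Works

Kveton et al. (2015) introduced combinatorial cascading bandits, and Li et al. (2016) published the contextual model with discounts. The bound of Li et al. for clicks contains an inverse observation probability. Li & Zhang (2018) removed this factor for undiscounted top-$K$ lists. Liu et al. (2023) removed it for general triggered feedback, using a smoothness condition of Wang & Chen (2017). The rate $\tilde O(d\sqrt{KT})$ is therefore known, and our contribution is the proof. Different, variance-aware algorithms improve the dependence on $K$ (Vial et al., 2022; Liu et al., 2023).

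The simplest earlier route that we know is that of Li & Zhang and Liu et al. To reach the present theorem, it needs three components besides the confidence ellipsoid and optimism:

1. A regret decomposition, or smoothness lemma, weighted by examination probabilities.
2. An elliptical potential lemma for several observations per round. This step either assumes large regularization, such as $\lambda\ge K$ in Li & Zhang, or separates and counts the items with wide confidence intervals, as in Takemura et al. (2021).
3. A further concentration argument, because the first component holds only in expectation.

Our proof uses a term-by-term comparison of two sums in place of the first component. This comparison produces a random variable in $[0,1]$, so neither large regularization nor a case distinction is needed. Confidence widths are never summed over rounds. One application of the maximal inequality does the work of both the second and the third component.

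Several ingredients are borrowed. The confidence ellipsoid and its Gaussian mixture proof are those of Abbasi-Yadkori et al. (2011). Reading a probability-weighted sum as an expectation over examined items is standard for cascades, and Liu et al. call it triggering probability equivalence. The inequality $\det(I+B)\ge1+\operatorname{tr}B$ for $B\succeq0$ also underlies the elliptical potential lemma. Bounding squared regrets goes back at least to Dani et al. (2008). Turning a one-step contraction into an exponential supermartingale is a classical device.

## 3. Contextual Combinatorial Cascading Bandits

### 3.1. Setting

Let $E$ be a finite set of items and $\mathcal S$ a family of lists, each made of at most $K$ distinct items. Fix discounts $1\ge\gamma_1\ge\dots\ge\gamma_K>0$ and put $C_\gamma=\sum_k\gamma_k^2$.

In round $t$ the learner sees features $X_{t,a}\in\mathbb R^d$ with $\|X_{t,a}\|_2\le1$, and selects $A_t=(a^t_1,a^t_2,\dots)\in\mathcal S$. We write $\mathbb E_{t-1}$ for expectation given the first $t-1$ rounds, these features and $A_t$. Given this information, the weights $w_t(a)$ are independent Bernoulli variables with means
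$$\mu_t(a)=\theta_*^\top X_{t,a}\in(0,1),\qquad\text{where }\|\theta_*\|_2\le1 .$$
The learner observes the weights in positions $1,\dots,O_t$. Here $O_t$ is the first position with weight $1$, or $|A_t|$ if there is none. A click in position $k$ earns $\gamma_k$, so the expected reward is $f(A_t,\mu_t)$, where
$$f(A,w)=\sum_{k=1}^{|A|}\gamma_k\,w(a_k)\prod_{i<k}\big(1-w(a_i)\big).$$

For $w\in[0,1]^E$ and independent uniform variables $\xi_k$ on $[0,1]$, the ordering of the discounts gives
$$f(A,w)=\mathbb E\max_k\gamma_k\mathbf 1\{\xi_k\le w(a_k)\}. \tag{1}$$
Hence, for any list $A$ of length at most $K$, the function $f(A,\cdot)$ is nondecreasing on $[0,1]^E$ and takes values in $[0,1]$ there.

The regret of round $t$ is $\Delta_t=f(A_t^*,\mu_t)-f(A_t,\mu_t)$, where $A_t^*$ maximizes $f(\cdot,\mu_t)$ over $\mathcal S$. The cumulative pseudo-regret is $R_T=\sum_{t\le T}\Delta_t$. The high-probability theorem concerns $R_T$, and the closing remarks treat its mean $R(T)$.

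Put $z_{t,k}=\gamma_kX_{t,a_k^t}$ and $\|x\|_V=\sqrt{x^\top Vx}$. The design matrix and the ridge estimate are
$$V_t=\lambda I+\sum_{s\le t}\sum_{k\le O_s}z_{s,k}z_{s,k}^\top,\qquad
\hat\theta_t=V_t^{-1}\sum_{s\le t}\sum_{k\le O_s}\gamma_kw_s(a_k^s)\,z_{s,k}. \tag{2}$$
The normalized determinant $D_t=\det V_t/\lambda^d$ starts at $D_0=1$ and is nondecreasing.

We use two textbook facts.

- **Hoeffding's lemma** (Hoeffding, 1963). If $\eta$ has mean zero and lies in an interval of length at most $1$, then $\mathbb Ee^{s\eta}\le e^{s^2/8}$ for all real $s$.
- **Ville's inequality** (Ville, 1939). If $(M_t)$ is a nonnegative supermartingale with constant $M_0>0$, then with probability at least $1-\varepsilon$ we have $M_t\le M_0/\varepsilon$ for all $t$.

### 3.2. Algorithm

Let $\beta_0=0$, and for $t\ge1$ let
$$\beta_t=\sqrt{\log\frac{\det V_t}{\min\{1,\lambda\}^d}+2\log\frac1\delta}+\sqrt\lambda . \tag{3}$$
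For $\lambda\ge1$ this is exactly the manuscript's radius. For $\lambda<1$ the manuscript's radicand can be negative, so (3) restores the normalization of Abbasi-Yadkori et al. (2011).

> **Algorithm 1** ConComCascade (Anonymous)
>
> Start from $V_0=\lambda I$, $\hat\theta_0=0$ and $\beta_0=0$. For $t=1,2,\dots$:
>
> 1. Set $U_t(a)=\min\{\hat\theta_{t-1}^\top X_{t,a}+\beta_{t-1}\|X_{t,a}\|_{V_{t-1}^{-1}},\,1\}$ for each $a\in E$.
> 2. Play $A_t\in\arg\max_{A\in\mathcal S}f(A,U_t)$ and observe the first $O_t$ weights.
> 3. Update $V_t$, $\hat\theta_t$ and $\beta_t$ by (2) and (3).

Let $G_t$ be the event that $\|\hat\theta_t-\theta_*\|_{V_t}\le\beta_t$. The following result is known, and we prove it for completeness.

**Theorem 3.1** (after Abbasi-Yadkori et al., 2011). *For $\lambda>0$ and $\delta\in(0,1)$, with probability at least $1-\delta^4$, the event $G_t$ holds for all $t\ge1$.*

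*Proof.* Let $\eta_{s,k}=\gamma_k(w_s(a_k^s)-\mu_s(a_k^s))$. By (2),
$$S_t:=V_t(\hat\theta_t-\theta_*)=-\lambda\theta_*+\sum_{s\le t}\sum_{k\le O_s}\eta_{s,k}z_{s,k}.$$
Fix $u\in\mathbb R^d$. Each observation multiplies $\exp(2u^\top S_t-\frac12\|u\|_{V_t}^2)$ by $\exp(2x\eta_{s,k}-x^2/2)$, where $x=u^\top z_{s,k}$. Whether a position is observed depends only on the weights before it. By Hoeffding's lemma, each factor therefore has conditional mean at most $1$. Integrating over $u$ shows that
$$M_t=(2\pi)^{-d/2}\int_{\mathbb R^d} e^{2u^\top S_t-\frac12\|u\|^2_{V_t}}\,du=\frac{\exp\big(2\|\hat\theta_t-\theta_*\|_{V_t}^2\big)}{\sqrt{\det V_t}}$$
is a supermartingale, with $M_0\le e^{2\lambda}\lambda^{-d/2}$. By Ville's inequality with $\varepsilon=\delta^4$, for all $t\ge1$,
$$\|\hat\theta_t-\theta_*\|_{V_t}^2\le\lambda+\tfrac14\log D_t+2\log\tfrac1\delta\le\beta_t^2 .\qquad\square$$

**Theorem 3.2.** *Run Algorithm 1 with $\lambda>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, for all $T\ge1$,*
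$$\frac{R_T^2}{T}\le\sum_{t=1}^T\Delta_t^2\le1+(1+4K\beta_T^2)\log\frac{D_T}{\delta-\delta^4}. \tag{4}$$
*On the same event, whenever $C_\gamma T\ge2$,*
$$R_T=O\big(d\log(C_\gamma T)\sqrt{KT}\big), \tag{5}$$
*with a constant that depends only on $\lambda$ and $\delta$.*

The condition $C_\gamma T\ge2$ only keeps the logarithm away from zero. Since $f^*\le1$, (5) implies the manuscript's bound.

*Proof.* Let
$$c_t=\frac{\Delta_t^2\,\mathbf 1\{G_{t-1}\}}{1+4K\beta_{t-1}^2},$$
which is determined before the weights of round $t$ are drawn. We have
$$\mathbb E_{t-1}[D_{t-1}/D_t]\le1-c_t\le e^{-c_t}.$$
On $G_{t-1}$ this is Lemma 3.3 below, and otherwise it follows from $D_{t-1}\le D_t$. Thus $e^{c_1+\dots+c_t}/D_t$ is a supermartingale starting at $1$. By Ville's inequality, except with probability $\delta-\delta^4$,
$$\sum_{t\le T}c_t\le\log\frac{D_T}{\delta-\delta^4}\qquad\text{for all }T.$$
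Except with a further probability $\delta^4$, the event $G_{t-1}$ holds for all $t\ge2$. Since $\Delta_1\le1$ and $\beta_t$ is nondecreasing, we obtain the second inequality in (4). The first is Cauchy–Schwarz.

Finally, $V_T\preceq(\lambda+C_\gamma T)I$. So $\log D_T$ and $\beta_T^2$ are both $O(d\log(C_\gamma T))$, and (5) follows. $\square$

**Lemma 3.3.** *On the event $G_{t-1}$,*
$$\Delta_t^2\le(1+4K\beta_{t-1}^2)\;\mathbb E_{t-1}\Big[1-\frac{D_{t-1}}{D_t}\Big].$$

*Proof.* Write $V=V_{t-1}$, $\beta=\beta_{t-1}$ and $g=U_t-\mu_t$. On $G_{t-1}$, Cauchy–Schwarz gives $|(\hat\theta_{t-1}-\theta_*)^\top X_{t,a}|\le\beta\|X_{t,a}\|_{V^{-1}}$. Hence
$$0\le g(a)\le\min\{1,\,2\beta\|X_{t,a}\|_{V^{-1}}\}. \tag{6}$$
Let $U_k,\mu_k,g_k$ denote the values at the item $a_k^t$. Evaluate the reward function on the observed prefix, with the errors $g$ as click probabilities:
$$Y=f\big((a_1^t,\dots,a^t_{O_t}),g\big)=\sum_{k\le O_t}\gamma_kg_k\prod_{i<k}(1-g_i).$$
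By (1), $0\le Y\le1$.

*The mean of $Y$ bounds the regret.* Monotonicity and the choice of $A_t$ give $f(A_t^*,\mu_t)\le f(A_t^*,U_t)\le f(A_t,U_t)$. Therefore
$$\begin{aligned}
\Delta_t&\le f(A_t,U_t)-f(A_t,\mu_t)\\
&\le\sum_{k\le|A_t|}\gamma_kg_k\prod_{i<k}(1-U_i)\\
&\le\sum_{k\le|A_t|}\gamma_kg_k\prod_{i<k}(1-g_i)(1-\mu_i)=\mathbb E_{t-1}Y .
\end{aligned}\tag{7}$$
The second line replaces each factor $1-\mu_i$ in $f(A_t,\mu_t)$ by the smaller $1-U_i$. The third uses $1-U_i=1-g_i-\mu_i\le(1-g_i)(1-\mu_i)$. The equality holds because position $k$ is observed with probability $\prod_{i<k}(1-\mu_i)$.

*The determinant bounds $Y$.* Let $B=V^{-1/2}(V_t-V)V^{-1/2}\succeq0$. By (6) and Cauchy–Schwarz,
$$Y^2\le\Big(2\beta\sum_{k\le O_t}\|z_{t,k}\|_{V^{-1}}\Big)^2\le4K\beta^2\operatorname{tr}B .$$
Put $\rho=D_{t-1}/D_t\in(0,1]$. The eigenvalues of $B$ are nonnegative, so $1/\rho=\det(I+B)\ge1+\operatorname{tr}B$. Equivalently, $\rho\operatorname{tr}B\le1-\rho$. Together with $Y\le1$, this gives
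$$Y^2=(1-\rho)Y^2+\rho Y^2\le(1+4K\beta^2)(1-\rho).$$
Take expectations, and note that $\Delta_t^2\le(\mathbb E_{t-1}Y)^2\le\mathbb E_{t-1}Y^2$ by (7). $\square$

This completes the proof. The manuscript writes its high-probability claim in terms of the mean $R(T)=\mathbb ER_T$, which is not random. The next two remarks settle that reading.

**Remark 3.4 (the mean obeys the same bound when $\delta$ is tuned).** Suppose $C_\gamma T\ge2$ and take $\delta=1/(C_\gamma T)$. Then (4) gives (5) with a constant that depends only on $\lambda$. Since $\Delta_t\le\gamma_1\le\sqrt{C_\gamma}$, the failure event adds at most $\delta T\sqrt{C_\gamma}\le\sqrt T$ to the mean. Hence $R(T)=O(d\log(C_\gamma T)\sqrt{KT})$.

**Remark 3.5 (for fixed $\delta$, the theorem must refer to $R_T$).** Take two items, $d=2$, $K=\gamma_1=\lambda=1$ and $\theta_*=(\frac12,\frac12)$. Give both items the feature $e_1$ for $n$ rounds, and then $e_2$ for $n$ rounds. Afterwards give item 1 the feature $(-\frac35,\frac45)$ and item 2 the feature $2^{-t}e_2$.

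With probability $4^{-n}$, the first $n$ rounds all produce clicks and the next $n$ produce none. From then on, as long as only item 2 is played, $V_t$ is diagonal with diagonal entries in $[n+1,n+2]$, and $\hat\theta_t\in\{\frac n{n+1}\}\times[0,\frac1{n+1}]$. For $n$ large in terms of $\delta$, this forces $U_t(1)<0<U_t(2)$. So item 1, whose mean is $\frac1{10}$, is never played again, and $R(T)$ grows linearly in $T$.

## References

Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. Improved algorithms for linear stochastic bandits. In *Advances in Neural Information Processing Systems*, pp. 2312–2320, 2011.

Anonymous. Contextual combinatorial cascading bandits. Preliminary manuscript under review by ICML, undated.

Dani, V., Hayes, T. P., and Kakade, S. M. Stochastic linear optimization under bandit feedback. In *Conference on Learning Theory*, 2008.

Hoeffding, W. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

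Kveton, B., Wen, Z., Ashkan, A., and Szepesvári, C. Combinatorial cascading bandits. In *Advances in Neural Information Processing Systems*, 2015. arXiv:1507.04208.

Li, S. and Zhang, S. Online clustering of contextual cascading bandits. In *AAAI Conference on Artificial Intelligence*, 2018. arXiv:1711.08594.

Li, S., Wang, B., Zhang, S., and Chen, W. Contextual combinatorial cascading bandits. In *International Conference on Machine Learning*, pp. 1245–1253, 2016.

Liu, X., Zuo, J., Wang, S., Lui, J. C. S., Hajiesmaili, M., Wierman, A., and Chen, W. Contextual combinatorial bandits with probabilistically triggered arms. In *International Conference on Machine Learning*, 2023. arXiv:2303.17110.

Takemura, K., Ito, S., Hatano, D., Sumita, H., Fukunaga, T., Kakimura, N., and Kawarabayashi, K. Near-optimal regret bounds for contextual combinatorial semi-bandits with linear payoff functions. In *AAAI Conference on Artificial Intelligence*, 2021. arXiv:2101.07957.

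Vial, D., Sanghavi, S., Shakkottai, S., and Srikant, R. Minimax regret for cascading bandits. In *Advances in Neural Information Processing Systems*, 2022. arXiv:2203.12577.

Ville, J. *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.

Wang, Q. and Chen, W. Improving regret bounds for combinatorial semi-bandits with probabilistically triggered arms and its applications. In *Advances in Neural Information Processing Systems*, 2017. arXiv:1703.01610.
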